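# Nonparametric Regression from Ordered Responses under Dependent Sampling

Claude

*Autonomous unpublished manuscript*

ABSTRACT

A function sampled at $n$ random points is often estimated by ordering the responses and treating them as equispaced. This paper asks how irregular the design can become before every estimator that discards the locations loses the minimax rate. The points may be arbitrarily dependent. We assume that $k$ consecutive gaps sum to $k/n$ with root mean square error $O(k^H/n)$, and that the points have random displacements of the full order $n^{H-1}$. The uniform design has $H=1/2$. For periodic Hölder functions of smoothness $\alpha\ge1/2$, and for $H<3/4$, the usual rate is attainable if and only if $H\le1-\max(\alpha,1)/(2\alpha+1)$. The lower bound holds for each such design, even when its law is known. For $\alpha<1/2$, the index $H$ no longer decides the matter. We construct two designs with $H=1/2$, one with rate $n^{-\alpha}$ and one with the usual rate up to logarithms.

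## 1 Introduction

Cai and Brown (1999) showed that equispaced wavelet methods, applied to the ordered responses of a uniform design, come within a logarithmic factor of the rate $n^{-2\alpha/(2\alpha+1)}$ when $\alpha\ge1/2$. Chicken (poster; see also 2003) removed the logarithm by block thresholding. He also gave moment conditions under which the result holds for independent points or independent gaps. His conditions keep the $i$th point within order $n^{-1/2}$ of $i/n$.

Related upper bounds are known for bandlimited functions sampled at unrecorded locations, with renewal gaps (Kumar, 2015) or autoregressive gaps (Salgia and Kumar, 2017). These are all sufficient conditions. We know of no earlier converse that rests on moment conditions alone.

The difficulty is that the fine structure of a dependent design can carry information about its overall displacement, and that structure leaves a trace in the responses. A converse must show that the trace is unreadable, whatever the law of the design. Our results are as follows.

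- A lower bound is proved for all estimators that use only the ordered responses. It needs no independence, mixing, stationarity or density.
- For $\alpha\ge1/2$ and $H<3/4$, it determines exactly how far the displacement $n^{-1/2}$ can be enlarged to $n^{H-1}$ without losing the usual rate.
- For $\alpha\ge1$, equispaced block thresholding remains optimal among such estimators for all $H<1/2+1/(4\alpha)$, even after the usual rate is lost. This boundary is sharp.
- Designs are constructed whose displacement can be read from the responses. They show that the restriction $\alpha\ge1/2$ in our criterion is necessary. For $\alpha>1$ they attain the exponent of the lower bound on a further interval of $H$.

## 2 Model

Let $n$ be a power of two, and let

$$y_i=f(S_i)+\sigma\varepsilon_i,\qquad i=1,\ldots,n,$$

where $0=S_0\le S_1\le\cdots\le S_n=1$. The $\varepsilon_i$ are iid standard normal and independent of the design $S$. The noise level is fixed and known, so we rescale to $\sigma=1$.

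Put $x_i=i/n$ and $b_i=S_i-x_i$. Fix $0<H<1$ and $A\ge1$, and write $\delta=n^{H-1}$. The class $\mathcal D_n(H,A)$ consists of the design laws satisfying

$$E(b_i-b_j)^2\le A\delta^2|x_i-x_j|^{2H},\qquad 0\le i,j\le n,\tag{D1}$$

$$\frac1n\sum_{i=1}^nE\min\{(b_i-b_i')^2,\delta^2\}\ge\frac{\delta^2}{A},\tag{D2}$$

where $b'$ is an independent copy of $b$. Condition (D2) excludes displacements that are deterministic, or that reach order $\delta$ only rarely. Two examples, for suitable $A$, are these.

- The order statistics of $n-1$ uniform points have $H=1/2$.
- Take gaps proportional to $1+\frac12\operatorname{sign}(G_i)$, where $G$ is fractional Gaussian noise of index $H>1/2$. Summing covariances gives (D1), and the limit theorem of Taqqu (1975) gives (D2).

When $H=1/2$, (D1) implies Chicken's bounds on the means and variances of the ordered points, and his variance bound on the gaps.

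## 3 Wavelets and the Estimator

Let $\hat f_B$ be the equispaced block James–Stein estimator. It takes the discrete wavelet transform of $n^{-1/2}y$ and groups the detail coefficients into blocks of length $\log n$. Each block $u$ is replaced by

$$\left(1-\frac{4.50524\log n}{n|u|^2}\right)_+u.$$

The wavelets are orthonormal, compactly supported and periodized, with regularity and number of vanishing moments exceeding $\alpha$.

For a vector $u$, write $\|u\|_n^2=n^{-1}\sum|u_i|^2$. For a function $g$, write $g(S)=(g(S_i))_{i\le n}$.

## 4 Function Spaces

For $\alpha>0$, let $\Lambda^\alpha(M)$ contain the 1-periodic functions whose derivatives of orders $0,\ldots,\lceil\alpha\rceil-1$ are bounded by $M$, the last being Hölder with exponent $\alpha+1-\lceil\alpha\rceil$ and constant $M$. Put $\beta=\min(\alpha,1)$.

We use one known result (Cai, 1999, 2002). If $S_i=x_i$ for all $i$, then

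$$\sup_{f\in\Lambda^\alpha(M)}E\|\hat f_B-f\|_2^2\le Cn^{-2\alpha/(2\alpha+1)}.\tag{1}$$

For a given design law, define

$$R_n=\inf_{\hat f}\sup_{f\in\Lambda^\alpha(M)}E\|\hat f-f\|_2^2.$$

The infimum is over all functions of $y_1,\ldots,y_n$. They may depend on the design law, but the points themselves are unobserved. Constants $c,C>0$ depend only on the fixed parameters, and $n$ is taken sufficiently large.

## 5 Rates of Convergence

Four exponents occur:

$$r_0=\frac{2\alpha}{2\alpha+1},\qquad r_1=2\beta(1-H),$$

$$r_2=1-\frac{\max(2H,1)}{2\alpha+1},\qquad r_3=1-\frac{4H(1-H)}{3-2H}.$$

Also put

$$H_0=1-\frac{\max(\alpha,1)}{2\alpha+1},\qquad H_1=\frac12+\frac1{4\alpha},$$

$$H_2=\begin{cases}6/7,&\alpha\le1,\\ \min\{\frac12+\frac3{8\alpha},\,1-\frac1{4\alpha}\},&\alpha>1.\end{cases}$$

The first theorem is a routine extension of the known upper bounds. The other two are the main results.

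**Theorem 1** *Under (D1),*

$$\sup_{f\in\Lambda^\alpha(M)}E\|\hat f_B-f\|_2^2\le C(n^{-r_0}+n^{-r_1}).$$

**Theorem 2** *Every design has $R_n\ge cn^{-r_0}$. If $H>1/2$ and $r>\max(r_2,r_3)$, then every design in $\mathcal D_n(H,A)$ also has*

$$R_n\ge cn^{-\max(r_1,r)}.$$

**Theorem 3** *Let $A$ be a sufficiently large constant.*

*(a) Some design in $\mathcal D_n(H,A)$ has $R_n\ge cn^{-r_1}$.*

*(b) If $r_1<r_2$ and $H\le H_2$, then some design in $\mathcal D_n(H,A)$ has $R_n\le Cn^{-r_2}\log^5n$.*

**Corollary** *Consider designs in $\mathcal D_n(H,A)$, with $A$ sufficiently large in (ii) and (iv).*

*(i) Let $\alpha\ge1/2$ and $H<3/4$. If $H\le H_0$, every design has $R_n\asymp n^{-r_0}$. If $H>H_0$, every design has $R_n$ larger than this by a power of $n$.*

*(ii) Let $\alpha<1/2$ and $H_0<H\le1/2$. One design has $R_n\le Cn^{-r_0}\log^5n$, and another has $R_n\asymp n^{-r_1}$, where $r_1<r_0$.*

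*(iii) Let $\alpha\ge1$ and $H_0<H<H_1$. Every design has $R_n\asymp n^{2H-2}$, and $\hat f_B$ attains this rate.*

*(iv) Let $\alpha\ge1$ and $H_1<H\le H_2$. Some design improves on $n^{2H-2}$ by a power of $n$. If $\alpha>1$, the infimum of $R_n$ over the class is $n^{-1+2H/(2\alpha+1)+o(1)}$.*

*Proof.* We have $r_1\ge r_0$ exactly when $H\le H_0$, and $H_0\ge1/2$ exactly when $\alpha\ge1/2$. For $1/2<H<3/4$ we have $r_2<r_0$ and $r_3<1/2$, which gives (i). For $H\le1/2$ we have $r_2=r_0$, which gives (ii).

Now let $\alpha\ge1$ and $H>1/2$. Then $r_1>r_2$ exactly when $H<H_1$, and $r_3\le r_2$ exactly when $H\le1-1/(4\alpha)$. Since $H_1\le1-1/(4\alpha)$, parts (iii) and (iv) follow. ∎

For example, with Lipschitz functions the permissible displacement grows from $n^{-1/2}$ to $n^{-1/3}$. For displacements $\delta$ strictly between the powers $n^{-1/3}$ and $n^{-1/4}$, every design in the class has risk of order $\delta^2$. Just beyond $n^{-1/4}$, the rate depends on the design.

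## 6 Proofs

### 6.1 Proof of Theorem 1

The map $u\mapsto(1-c/|u|^2)_+u$ is 2-Lipschitz, since its radial derivative lies in $[0,2]$ and its tangential derivatives lie in $[0,1]$. By orthogonality of the transform,

$$\|\hat f_B(y)-\hat f_B(y')\|_2\le2\|y-y'\|_n.\tag{2}$$

Take $y_i'=f(x_i)+\varepsilon_i$. Then $E\|y-y'\|_n^2\le M^2\max_iE|b_i|^{2\beta}\le C\delta^{2\beta}$, and (1) completes the proof. ∎

### 6.2 Proof of Theorem 2

The first bound is the usual application of Assouad's lemma, conditional on $S$. Divide $[0,1]$ into cells of length $h\asymp n^{-1/(2\alpha+1)}$, and put a smooth bump of height $\pm ch^\alpha$ in each. At least half of the cells have at most $2nh$ interior points. In these cells the two signs have bounded Kullback–Leibler distance, so the Bayes risk is at least $ch^{2\alpha}$.

For the second bound, put $\rho=n^{-\max(r_1,r)}$. We may assume $\max(r_1,r)<r_0$. We construct a Gaussian prior under which the responses say almost nothing about the design. We then show that an estimator with error much smaller than $\rho$ would distinguish the design from an independent copy.

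**Step 1. Parameters.** Choose $\gamma\in(1,2H)$ close to $2H$, and then $\theta$ slightly below

$$\min\left\{\frac1{2\alpha+1},\frac{2(1-H)}{3-\gamma}\right\},$$

so that $\gamma\theta>1-r$. This is possible because $r>\max(r_2,r_3)$. If $\alpha<1$, both entries of the minimum exceed $1-H$, and we also require $\theta>1-H$. With $K=\lfloor n^\theta\rfloor$,

$$\delta^2K^{3-\gamma}\to0,\qquad n\rho K^{-\gamma}\to0,\qquad \frac K{n\rho}\to0,\qquad K^{2\alpha+1}\le n.\tag{3}$$

All three limits are approached at polynomial speed.

Let $\kappa\in(0,1)$ be a small constant, to be chosen later. Put $\nu=\lceil\kappa/\delta\rceil$ if $\alpha<1$, and $\nu=1$ otherwise. In both cases $\nu=o(K)$ and $\nu\delta\le2\kappa$. The constants $C$ in Steps 2–4 do not depend on $\kappa$.

**Step 2. The prior.** Write $e(x)=\exp(2\pi\mathrm ix)$. Define

$$a^2=\frac{\kappa^2\rho}{\nu^2\delta^2},\qquad d_k=1+\bigl||k|-\nu\bigr|,\qquad \mu_k=\kappa\rho\,d_k^{-\gamma},$$

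$$\lambda_k=a^21_{\{|k|=\nu\}}+\mu_k(1-|k|/K)_+.$$

Let $f$ be the centered real Gaussian trigonometric polynomial with covariance $\sum_k\lambda_ke(k(x-x'))$, independent of the design and noise. The first part of $\lambda_k$ makes displacement costly. The second part conceals its effect on the responses.

Split the second part according to $2^j\le d_k<2^{j+1}$. The $j$th piece of $f$ is $\operatorname{Re}\{e(\nu x)Z_j(x)\}$, where $Z_j$ is a Gaussian trigonometric polynomial of degree $O(2^j)$ and variance at most $C\kappa\rho2^{j(1-\gamma)}$. Its supremum is controlled by its values at $O(2^j)$ points, so

$$E\|Z_j\|_\infty\le C\{(j+1)\kappa\rho2^{j(1-\gamma)}\}^{1/2}.$$

By Bernstein's inequality, a trigonometric polynomial $g$ of degree $N\ge1$ has Hölder norm at most $CN^\alpha\|g\|_\infty$. Hence

$$E\|f\|_{\Lambda^\alpha}\le C\left\{a\nu^\alpha+\sqrt{\kappa\rho}\,\nu^\alpha+\sqrt\rho\,(1+K^{\alpha+(1-\gamma)/2})\log^{3/2}n\right\}.$$

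By (3) and $\rho\le\delta^{2\beta}$, this is at most $C(\kappa^\beta+\sqrt\kappa)+o(1)$. For small $\kappa$,

$$P\{f\notin\Lambda^\alpha(M)\}\le1/20.\tag{4}$$

**Step 3. Regular designs.** Let $|\cdot|_\circ$ denote distance on the circle, and put

$$\mathcal E(b)=\frac1{n^2}\sum_{i,j=1}^n\frac{(b_i-b_j)^2}{(|x_i-x_j|_\circ+1/K)^{1+\gamma}}.$$

Since $b_0=b_n=0$, (D1) holds for circular distance with constant $4A$. As $\gamma<2H$, it follows that $E\mathcal E(b)\le C\delta^2$.

Let $i_l=\lfloor ln/K\rfloor$. Call a realization of the design *regular* if

$$\mathcal E(b)+\|b\|_n^2\le L\delta^2\qquad\text{and}\qquad\max_{1\le l\le K}|b_{i_l}-b_{i_{l-1}}|\le\frac1{4K}.$$

By Chebyshev's inequality, the second requirement fails with probability at most $C\delta^2K^{3-2H}\to0$. Fix $L$, independent of $\kappa$, so that the design is regular with probability at least $1-1/(8A)$.

Fix a regular design and $t\in[0,1]$, and put $s_i=x_i+tb_i$. The $s_i$ are nondecreasing. The cell $J_l=[s_{i_{l-1}},s_{i_l}]$ has length between $1/(2K)$ and $2/K$, and contains the points with indices in $I_l=(i_{l-1},i_l]$. Bounding the supremum of $g$ on a cell by its mean and its variation gives

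$$\frac1n\sum_{i\in I_l}|g(s_i)|^2\le C\int_{J_l}\left(|g|^2+K^{-2}|g'|^2\right).\tag{5}$$

In particular, every trigonometric polynomial of degree at most $2K$ satisfies

$$\|g(s)\|_n\le C\|g\|_2.\tag{6}$$

We claim that $b_i=v(s_i)+\eta_i$, where $v$ is a real trigonometric polynomial of degree at most $K$ and

$$\sum_m|m|^\gamma|\hat v(m)|^2+K^\gamma\|\eta\|_n^2\le C\delta^2.\tag{7}$$

Let $\bar b_l$ be the average of $b$ over $I_l$, and let $w$ equal $\bar b_l$ on $J_l$. Once $1/K$ is added, distances between cells are comparable to distances between the corresponding grid points. Jensen's inequality and Parseval's identity therefore give

$$C\mathcal E(b)\ge\iint\frac{(w(x)-w(x'))^2}{(|x-x'|_\circ+1/K)^{1+\gamma}}\,dx\,dx'\ge c\sum_m\min(|m|,K)^\gamma|\hat w(m)|^2.$$

For the last inequality, at each frequency $m\ne0$ keep only the lags up to $1/(2\min(|m|,K))$.

Let $v$ be the Fourier projection of $w$ onto $|m|\le K$. The display bounds the first term of (7). It also gives

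$$\|w-v\|_2^2+K^{-2}\|v'\|_2^2\le CK^{-\gamma}\delta^2.$$

Write $\eta_i=(b_i-\bar b_l)+(\bar b_l-v(s_i))$ for $i\in I_l$. The terms of $\mathcal E(b)$ with both indices in one block bound the mean square of the first part by $CK^{-\gamma}\mathcal E(b)$. Applying (5) to $\bar b_l-v$ bounds the second part. This proves (7).

**Step 4. The responses hide a regular design.** With $f$ drawn from the prior and the points placed at $s=x+tb$, the response vector is centered Gaussian with covariance

$$\Sigma=I+U\Gamma U^*.$$

Here $U_{ik}=e(ks_i)$ and $\Gamma=\operatorname{diag}(\lambda_k)$, with $|k|\le2K$. The Fisher information for $t$ is

$$\mathcal I(t)=\tfrac12\|\Sigma^{-1/2}\dot\Sigma\Sigma^{-1/2}\|_{HS}^2.$$

Let $D=\operatorname{diag}(2\pi\mathrm ik)$, so that $\dot U=\operatorname{diag}(b)UD$. Substitute $b=v(s)+\eta$. Since $v$ and $f$ both have degree at most $K$,

$$\dot\Sigma=UQU^*+N+N^*,$$

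$$Q_{kl}=2\pi\mathrm i\,\hat v(k-l)(l\lambda_l-k\lambda_k),\qquad N=\operatorname{diag}(\eta)UD\Gamma U^*.$$

By (6), $\|U\|_{op}^2\le Cn$. Thus $\Sigma^{-1/2}U(\Gamma+I/n)^{1/2}$ has bounded operator norm. Using also $\Sigma\succeq I$, we obtain

$$\mathcal I(t)\le C\sum_{1\le|m|\le K}|\hat v(m)|^2G(m)+Cn\|\eta\|_n^2\sum_kk^2\lambda_k,\tag{8}$$

where

$$G(m)=\sum_{k-l=m}\frac{(k\lambda_k-l\lambda_l)^2}{(\lambda_k+1/n)(\lambda_l+1/n)}.$$

We have $\lambda_k+1/n\ge\mu_k/2$ for all $k$. This is immediate for $|k|\le K/2$, and otherwise $\mu_k\le C\rho K^{-\gamma}=o(1/n)$. We treat the two parts of $\lambda$ in the numerator separately.

The first part contributes at most four terms. In each, one index is $\pm\nu$ and the other has $d\le2|m|$. Their sum is at most

$$\frac{Ca^2\nu^2|m|^\gamma}{\kappa\rho}=C\kappa\delta^{-2}|m|^\gamma.$$

For the second part, extend $d_k$ and $\mu_k$ to real arguments. The function $x\mu_x(1-|x|/K)_+$ has derivative bounded in absolute value by $C\mu_x(1+\nu/d_x)$. There are two cases.

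- If $d_l>2|m|$, then $d_x\asymp d_l$ between $l$ and $k$. Each term is at most $Cm^2(1+\nu^2/d_l^2)$, and their sum is at most $C(m^2K+\nu^2|m|)$.
- Otherwise $d_k,d_l\le3|m|$. Each term is at most $C(k^2\mu_k/\mu_l+l^2\mu_l/\mu_k)$, and their sum is at most
$$C|m|^\gamma\sum_{d\le3|m|}(\nu^2+d^2)d^{-\gamma}\le C(\nu^2|m|^\gamma+|m|^3).$$

For $|m|\le K$ we have $|m|^3\le m^2K\le|m|^\gamma K^{3-\gamma}$. Together with (3) and $\nu\delta\le2\kappa$, this gives

$$G(m)\le(C\kappa+o(1))\,\delta^{-2}|m|^\gamma.$$

Moreover,

$$\sum_kk^2\lambda_k\le C(a^2\nu^2+\rho\nu^2+\rho K^{3-\gamma})\le C\rho\delta^{-2}.$$

By (3), (7) and (8), $\mathcal I(t)\le C\kappa+o(1)$, uniformly in $t$ and in the regular design.

The total variation distance between the response laws at $t=0$ and $t=1$ is at most $\frac12\int_0^1\mathcal I(t)^{1/2}dt$. The law at $t=0$ does not depend on the design. So, for small $\kappa$, the response laws for any two regular designs are within $1/20$ in total variation.

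**Step 5. Accurate estimation reveals the design.** Call $S,S'$ *separated* if

$$\frac1n\sum_i\min\{(b_i-b_i')^2,\delta^2\}\ge\frac{\delta^2}{2A}.$$

By (D2), two independent designs are separated with probability at least $1/(2A)$. They are separated and both regular with probability at least $1/(4A)$. Fix such a pair, and put $\Delta=\|f(S)-f(S')\|_n$.

The fraction of indices with $|b_i-b_i'|>1/(2\nu)$ is at most $64L\kappa^2$, which we make smaller than $1/(4A)$. Using the other indices,

$$E\Delta^2\ge\frac{8a^2}{n}\sum_i\sin^2\{\pi\nu(b_i-b_i')\}\ge ca^2\nu^2\delta^2=c\kappa^2\rho.$$

A nonnegative quadratic form $Z$ in centered Gaussian variables, with $EZ=1$, satisfies

$$P(Z\le u)\le E\exp(1-Z/u)\le\exp(1)(1+2/u)^{-1/2}.$$

Hence $\Delta^2\ge c_1\rho$ with probability at least $19/20$, for some $c_1>0$.

Take any estimator $\hat f$. Projecting it onto trigonometric polynomials of degree at most $K$ can only reduce its loss under the prior, so assume this has been done. Let $\Pi$ project $\mathbb R^n$ onto the span of all vectors $g(S)$ and $g(S')$ with $g$ of degree at most $K$. Then $E\|\Pi\varepsilon\|_n^2\le(4K+2)/n=o(\rho)$.

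Test $S$ against $S'$ by asking which of $\hat f(S)$ and $\hat f(S')$ is nearer to $\Pi y$. When the design is $S$, (6) gives

$$\|\Pi y-\hat f(S)\|_n\le\|\Pi\varepsilon\|_n+C\|\hat f-f\|_2,$$

$$\|\Pi y-\hat f(S')\|_n\ge\Delta-\|\Pi\varepsilon\|_n-C\|\hat f-f\|_2.$$

Let $\mathcal B$ be the event that $f\in\Lambda^\alpha(M)$ and $\|\hat f-f\|_2^2>c_2\rho$, with $c_2$ small. By (4), the test errs under $S$ with probability at most $P(\mathcal B\mid S)+1/10+o(1)$. The same holds under $S'$. By Step 4, the two error probabilities sum to at least $19/20$. Therefore

$$P(\mathcal B\mid S)+P(\mathcal B\mid S')\ge1/2.$$

Averaging over the pair gives $P(\mathcal B)\ge1/(16A)$. Thus $R_n\ge c_2\rho/(16A)$. ∎

### 6.3 Proof of Theorem 3(a)

Let $\xi$ be a fair random sign, and define

$$W_\xi(x)=x+\xi\delta\sin2\pi x.$$

The design $S_i=W_\xi(x_i)$ satisfies (D1) and (D2).

Put $\nu=\lceil1/(8\delta)\rceil$ if $\alpha<1$, and $\nu=1$ otherwise. Let $v(x)$ be $c\nu^{-\alpha}\cos2\pi\nu x$ or $c\nu^{-\alpha}\sin2\pi\nu x$. For small $c$, both functions $f_\pm=v\circ W_\pm^{-1}$ belong to $\Lambda^\alpha(M)$.

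The difference $|W_+^{-1}-W_-^{-1}|$ is at most $2\delta$, and is at least $\delta$ on an interval of fixed length. Summing $\|f_+-f_-\|_2^2$ over the two choices of $v$ gives

$$4c^2\nu^{-2\alpha}\int\sin^2\{\pi\nu(W_+^{-1}-W_-^{-1})\}\asymp\delta^{2\beta}.$$

So one choice has $\|f_+-f_-\|_2^2\asymp\delta^{2\beta}$. The responses have the same law under $(f_+,\xi=1)$ and $(f_-,\xi=-1)$, and each sign has probability $1/2$. Hence $R_n\ge\|f_+-f_-\|_2^2/8$. ∎

### 6.4 Proof of Theorem 3(b)

We add occasional short stretches of wide gaps to the preceding design, at indices that encode $\xi$. If $f$ varies enough for $\xi$ to matter, one of these stretches is likely to produce a jump in the responses that no function in the class could produce by itself. The idea resembles the use of synchronization markers in coding (Sellers, 1962).

To count jumps we use a discrete relative of an inequality of Bourgain and Nguyen (2006).

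**Lemma** *Let $u_0,\ldots,u_N$ be real, with $1\le N\le n$, and let $\tau>0$. If $|u_N-u_0|>2\tau(1+\log_2n)$, then*

$$\sum_{i<j:\ |u_i-u_j|>\tau}(j-i)^{-3}\ge c/N.$$

*Proof.* Put $J=1+\lfloor\log_2N\rfloor$ and $N_s=\lfloor N2^{-s}\rfloor$. Independently choose $X_s$ uniformly from $\{0,\ldots,N_s\}$ for $0\le s\le J$, and $X_s'$ uniformly from $\{N-N_s,\ldots,N\}$ for $1\le s\le J$. The path

$$0=X_J,\ldots,X_0,X_1',\ldots,X_J'=N$$

has $2J$ steps, so some step changes $u$ by more than $\tau$.

A fixed pair $i<j$ forms a step between levels $s$ and $s+1$ with probability at most $C4^s/N^2$, and only if $j-i\le N2^{-s}$. It therefore occurs as a step with probability at most $C(j-i)^{-2}\le CN(j-i)^{-3}$. Summing over the pairs with $|u_i-u_j|>\tau$ proves the lemma. ∎

**Step 1. Parameters.** Put

$$h=\frac{\lceil n^{r_0}\rceil}{n},\qquad \tau=h^\alpha\log n,\qquad \omega=\frac{\delta^2h^{(2H-1)_+}}{\log n},$$

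$$\rho=\frac{\delta^2h^{2\alpha}\log^4n}{\omega}\asymp n^{-r_2}\log^5n.$$

Let $[g_0,g_1]=[h,3\delta]$ if $\alpha\le1$, and $[g_0,g_1]=[h^\alpha,\sqrt\omega]$ if $\alpha>1$. Since $r_1<r_2\le r_0$, we have $g_1/g_0\to\infty$. Define $\ell(g)=8g^{\beta/\alpha}$, so that $\ell(g)\ge8\max(g,h)$ on $[g_0,g_1]$. Put $p=\omega h/g_0^2$. We need

$$\{p+\ell(g_1)\}\,\delta^{2\beta}\le C\rho.\tag{9}$$

Suppose $\alpha\le1$ and $H\ge1/2$, and write $x=2\alpha+1\in(1,3]$. Comparing powers of $h$, (9) follows from

$$x(x+1)(1-H)\ge x+2-4H,\qquad x^2(1-H)\ge x-2H.$$

Both inequalities are linear in $H$ and hold at $H=1/2$. At $H=6/7$ they read $x^2-6x+10\ge0$ and $(x-3)(x-4)\ge0$, which also hold. Lowering $H$ below $1/2$ decreases the left side of (9) and leaves $\rho$ unchanged.

Suppose $\alpha>1$. Then $H>1/2$. Put $V=n^{r_2-r_1}\asymp h^{2\alpha+1-4\alpha H}$. The condition $H\le H_2$ says that $V\le C\min(h^{-1/2},h^{2-2\alpha})$. We have $\omega\le CVh^{2\alpha}$ and $\rho\ge c\delta^2/V$. Thus $p+\ell(g_1)\le CVh\le C/V$, which proves (9). We also obtain

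$$g_1\le Ch,\qquad \delta^2h^{2\min(\alpha-1,1)}\le C\rho\qquad(\alpha>1).\tag{10}$$

In both cases (9) implies $p\to0$.

**Step 2. The design.** Let $q=\lceil\alpha\rceil$ and $w=(2q+2)h$. The *slots* are the points $jw$ in $[w,1-\ell(g_1)]$. A slot $jw$ is *open* if $(-1)^j=\xi$, and *closed* otherwise.

Given $\xi$, draw a Poisson process of candidates $(z,g)$, with intensity $\omega hg^{-3}dg$ on $[g_0,g_1]$ at each open slot $z$. Say that $(z,g)$ *covers* the interval $[z,z+\ell(g)+w]$. Keep a candidate if no other candidate covers its slot. Any fixed point is covered with probability at most

$$C\omega\int_{g_0}^{g_1}\ell(g)g^{-3}dg\le Cp.\tag{11}$$

Fix a smooth nonincreasing $\chi$ that equals 1 on $(-\infty,1/2]$ and 0 on $[1,\infty)$, with $|\chi'|\le4$. Define

$$t_{z,g}(x)=g\min\left\{1,\frac{(x-z)_+}{h}\right\}\chi\left(\frac{x-z}{\ell(g)}\right).$$

This function rises to $g$ on $[z,z+h]$, stays there until at least $z+4h$, and returns to zero with slope at least $-1/2$.

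Let $t$ be the sum of these functions over the kept candidates. Their supports are disjoint. So $T(x)=x+t(x)$ is increasing and fixes 0 and 1. The design is

$$S_i=W_\xi(T(x_i)).$$

To check (D1), fix $x$ and a lag $u$. For fixed $g$ we have $\sum_z|t_{z,g}'|\le Cg/h$, and each increment of $t_{z,g}$ at lag $u$ is at most $Cg\min(1,u/h)$. Hence

$$h\sum_z\{t_{z,g}(x+u)-t_{z,g}(x)\}^2\le Cg^2\min(u,u^2/h).$$

At most two kept candidates contribute to an increment of $t$. Integrating against the intensity gives

$$E\{t(x+u)-t(x)\}^2\le C\omega\log n\,\min(u,u^2/h)\le C\delta^2u^{2H}.$$

The corresponding increment of $b$ is at most $2|t(x+u)-t(x)|+2\pi\delta u$, so (D1) holds. By (11), for each $i$ we have $|b_i-b_i'|=2\delta|\sin2\pi x_i|$ with probability at least $1/2-Cp$. This gives (D2).

**Step 3. The estimator.** Let $\bar y(u)$ be the average of the $y_i$ with $x_i\in(u,u+h]$. At each slot compute

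$$D(z)=\sum_{j=0}^q(-1)^j\binom qj\,\bar y(z+h-2jh).$$

If $|D(jw)|>\tau$ at some slot, take the first such slot and put $\hat\xi=(-1)^j$. Otherwise put $\hat\xi=1$. The estimator is

$$\hat f=\hat f_B\circ W_{\hat\xi}^{-1}.$$

From now on, condition on $\xi$. Put $F=f\circ W_\xi\in\Lambda^\alpha(CM)$, so that $y_i=F(T(x_i))+\varepsilon_i$. Since $|t|\le3\delta$, (1), (2), (9) and (11) give

$$E\|\hat f_B-F\|_2^2\le C(h^{2\alpha}+p\delta^{2\beta})\le C\rho.$$

Therefore

$$E\|\hat f-f\|_2^2\le C\rho+2\Omega\,P(\hat\xi\ne\xi),\qquad\Omega=\|F\circ W_+^{-1}-F\circ W_-^{-1}\|_2^2\le C\delta^{2\beta}.\tag{12}$$

The noise in each $D(z)$ has variance $O(h^{2\alpha})$. With probability at least $1-1/n$, it is at most $\tau/2$ in absolute value at every slot.

At a closed slot, the window used by $D(z)$ meets none of the rising intervals. On this window $T$ is Lipschitz. When $\alpha>1$ it also has bounded Hölder norm of order $\alpha$, because $g\ell(g)^{-\alpha}\le1$. So the noiseless part of $D(z)$ is $O(h^\alpha)$, and on the preceding event no closed slot exceeds the threshold.

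At a kept candidate $(z,g)$, the noiseless part of $D(z)$ is

$$\frac1{nh}\sum_{x_i\in(z+h,z+2h]}\{F(x_i+g)-F(x_i)\}+O(h^\alpha).$$

Call $(z,g)$ *visible* if this average has absolute value at least $2\tau$. On the same event, any kept visible candidate ensures $\hat\xi=\xi$.

Let $m$ be the total intensity of visible candidates. There are none with probability $\exp(-m)$. Otherwise, condition on the last one in lexicographic order. The other candidates then form a Poisson process with the later visible pairs removed from its intensity. By (11), the selected candidate is discarded with probability at most $Cp$. Thus

$$P(\hat\xi\ne\xi)\le\exp(-m)+Cp+1/n.$$

In view of (9) and (12), it remains to prove

$$\Omega\le C\rho\,(m+1).\tag{13}$$

**Step 4. Proof of (13) for $\alpha\le1$.** Let $a(x)$ be the oscillation of $F$ on $[x-\delta,x+\delta]$. Then $\Omega\le\int a^2$. Points within $2\ell(g_1)$ of 0 or 1 contribute at most $C\rho$, by (9). Put $\zeta=6\tau(1+\log_2n)$. Points with $a(x)<8\zeta$ also contribute at most $C\rho$. Fix any other $x$.

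Let $z<z'$ be open slots in $[x-\delta,x+\delta]$ with $|F(z')-F(z)|>3\tau$. Since $F$ changes by $O(h^\alpha)$ over distances $O(h)$, every $(z,g)$ with $z'-z\le g\le z'-z+h$ is visible. If $z'-z=2wk$, these candidates have intensity at least $c(\omega/h)k^{-3}$. Different pairs give disjoint sets of candidates.

Between successive open slots, $F$ changes by less than $\zeta$. Move between the open slots at which $F$ is smallest and largest, ending a run each time the net change exceeds $\zeta$. This produces $J\ge a(x)/(4\zeta)$ runs that overlap only at endpoints. Their numbers of steps satisfy $\sum N_j\le\delta/w$.

Apply the lemma, with threshold $3\tau$, to each run. The visible candidates with slots in $[x-\delta,x+\delta]$ have intensity at least

$$\frac{c\omega}{h}\sum_{j=1}^J\frac1{N_j}\ge\frac{c\omega J^2}{\delta}\ge\frac{c\omega\,a(x)^2}{\delta\zeta^2}.$$

The integral of this local intensity over $x$ is at most $2\delta m$. Since $\delta^2\zeta^2/\omega\le C\rho$, (13) follows.

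**Step 5. Proof of (13) for $\alpha>1$.** Over distances $O(h)$, the derivative $F'$ changes by $O(h^{\min(\alpha-1,1)})$. Put

$$s_0=C_0\left(h^{\min(\alpha-1,1)}+\tau/g_1\right),$$

with $C_0$ large. Suppose an open slot has $s=|F'(z)|\ge s_0$. Then $[4\tau/s,8\tau/s]\subset[g_0,g_1]$. Because $g_1\le Ch$, every size in this interval is visible. These sizes have intensity at least $c\omega hs^2/\tau^2$.

Summing over open slots, and using the boundedness of $F'$ near the endpoints,

$$\|F'\|_2^2\le C\left\{\frac{\tau^2m}{\omega}+s_0^2+\ell(g_1)\right\}.$$

Finally, $\Omega\le4\delta^2\|F'\|_2^2$. Now (9), (10) and $g_1^2=\omega$ give (13). ∎

## 7 Conclusions

- For $\alpha\ge1/2$ and $H<3/4$, conditions (D1) and (D2) decide whether the locations can be discarded without losing the usual rate, however dependent the points are. Whenever they can, equispaced block thresholding attains that rate.
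- For $\alpha<1/2$, the same conditions allow different polynomial rates, even at $H=1/2$. The designs that show this are specially constructed and are not stationary.
- For $\alpha>1$ and $H\le H_2$, the best exponent over the class is $r_0$, then $r_1$, then $r_2$, with changes at $H_0$ and $H_1$.
- The bounds do not determine the best exponent for every pair $(\alpha,H)$. We also do not know whether the logarithms in Theorem 3(b) can be removed.

## References

Bourgain, J. and Nguyen, H.-M. (2006). A new characterization of Sobolev spaces. *C. R. Math. Acad. Sci. Paris* **343** 75–80.

Cai, T. (1999). Adaptive wavelet estimation: A block thresholding and oracle inequality approach. *Ann. Statist.* **27** 898–924.

Cai, T. (2002). On block thresholding in wavelet regression: Adaptivity, block size, and threshold level. *Statist. Sinica* **12** 1241–1273.

Cai, T. and Brown, L. (1999). Wavelet estimation for samples with random uniform design. *Statist. Probab. Lett.* **42** 313–321.

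Chicken, E. K. Nonparametric regression with random sampling. Poster, Department of Statistics, Florida State University.

Chicken, E. (2003). Block thresholding and wavelet estimation for nonequispaced samples. *J. Statist. Plann. Inference* **116** 113–129.

Kumar, A. (2015). Bandlimited spatial field sampling with mobile sensors in the absence of location information. arXiv:1509.03966.

Salgia, S. and Kumar, A. (2017). Spatial field estimation from samples taken at unknown locations generated by an unknown autoregressive process. arXiv:1710.09451.

Sellers, F. (1962). Bit loss and gain correction code. *IRE Trans. Inform. Theory* **8** 35–38.

Taqqu, M. (1975). Weak convergence to fractional Brownian motion and to the Rosenblatt process. *Z. Wahrsch. Verw. Gebiete* **31** 287–302.
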